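\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\htop}{h_{\rm top}}

\title{On Classifying the Generators of an Ergodic System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Morvai and Weiss showed that successive observations cannot tell finite order
Markov chains from processes that are not finitarily Markovian. We determine
when this remains true if the alternative is known to be isomorphic to a given
aperiodic ergodic system of entropy less than $\log 2$. It does so exactly when
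the system is the product of a Bernoulli shift and an odometer. The finitarily
Markovian processes themselves cannot be classified within any one of these
isomorphism classes, not even by a double limit. A triple limit always suffices.
\end{abstract}

\section{Introduction and Statement of Results}

Let $\mathcal G$ and $\mathcal G'$ be disjoint classes of stationary and ergodic
binary processes. The correct answer is $YES$ for a process in $\mathcal G$ and
$NO$ for a process in $\mathcal G'$. Functions $g_n:\{0,1\}^n\to\{YES,NO\}$
classify $\mathcal G$ against $\mathcal G'$ \emph{in probability} if, for each
process $X=\{X_n\}$ in either class,
$$
\lim_{n\to\infty}P(g_n(X_1^n)\mbox{ is wrong})=0 .
$$
They do so \emph{pointwise} if, for each such process, almost surely only
finitely many answers are wrong. Here $X_m^n=(X_m,\dots,X_n)$. Processes are two
sided, and $X_{<s}$ stands for $X_{-\infty}^{s-1}$. Markov chains are stationary,
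ergodic and of some finite order.

\bigskip\noindent
{\bf Definition:} A word $z$ of positive probability is a \emph{memory word} of
a finite valued stationary process $X$ if the conditional law of $X_0$ given
$X_{<0}$ is almost surely constant on the event that $X_{<0}$ ends in $z$. The
process is \emph{finitarily Markovian} if almost every past ends in a memory
word.

\bigskip
Bailey (1976) proved that the mixing Markov chains cannot be classified against
the remaining ergodic processes. The main theorem of Morvai and Weiss (2005a)
says that Markov chains cannot be classified, even in probability, against the
processes that are not finitarily Markovian. General conditions for the
existence of tests are given by Nobel (2006) and Ryabko (2012). Other
impossibility results are due to Ornstein and Weiss (1990), Ryabko (2010) and
Yao (2026).

The counterexample of Morvai and Weiss is a limit in distribution, and their
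construction gives no control of its dynamics beyond ergodicity. We ask what
happens when the dynamics of the alternative is completely known. The closest
work is that of Gutman and Hochman (2008). Extending Ornstein and Weiss (2007),
they proved that many isomorphism invariants cannot be estimated, by
constructing counterexamples of a prescribed isomorphism type. We use their
setting, although the properties studied here are not isomorphism invariants.

A \emph{system} $\bT$ is an invertible ergodic measure preserving transformation
$T$ of a standard probability space. A process on $\bT$ is a finite valued
sequence $X_n=X_0\circ T^n$. It is a \emph{generator} if it generates the whole
$\sigma$-algebra up to null sets. Let $\cC(\bT)$ be the set of binary generators,
with the metric
$$
\rho(X,Y)=P(X_0\ne Y_0).
$$
This space is separable and completely metrizable. Its members represent exactly
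the binary processes isomorphic to $\bT$. We consider aperiodic systems with
entropy $h(\bT)<\log 2$, for which $\cC(\bT)$ is nonempty by Krieger (1970). The
only ergodic binary processes left out are the periodic ones and fair coin
tossing, and these are Markov chains.

\bigskip\noindent
{\bf Definition:} An \emph{odometer} is a system with pure point spectrum whose
eigenvalues are roots of unity. Finite cyclic rotations are included. A system
is \emph{of Markov type} if it is isomorphic to the product of a Bernoulli shift
and an odometer, either of which may be trivial.

\begin{example}
Every Markov chain generates a system of Markov type, by Adler, Shields and
Smorodinsky (1972). The dyadic odometer is of Markov type, although no Markov
chain generates it.
\end{example}

\begin{example}
An irrational rotation is not of Markov type. Neither is a weakly mixing system
that is not Bernoulli, such as a non-Bernoulli $K$-automorphism.
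\end{example}

Our first result identifies the systems within which the theorem of Morvai and
Weiss holds. A set is called residual if it contains a dense $G_\delta$ set.

\begin{theorem}\label{thm1}
Let $\bT$ be an aperiodic system with $h(\bT)<\log 2$.
\begin{itemize}
\item[(a)] Suppose that $\bT$ is of Markov type, and that
$P(g_n(M_1^n)=YES)\to1$ for every binary Markov chain $M$. Then every $X$ in a
residual subset of $\cC(\bT)$ gives positive probability to all words, has no
memory word, and satisfies
\begin{equation}\label{fooled}
\limsup_{n\to\infty}P(g_n(X_1^n)=YES)=1 .
\end{equation}
\item[(b)] Suppose that $\bT$ is not of Markov type. Then the class of all binary
Markov chains can be classified pointwise against the whole of $\cC(\bT)$.
\end{itemize}
\end{theorem}

\begin{corollary}
For such a system $\bT$, the Markov chains can be classified against the members
of $\cC(\bT)$ that are not finitarily Markovian if and only if $\bT$ is not of
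Markov type. This holds both pointwise and in probability.
\end{corollary}

\begin{remark}
Part (a), for any one system of Markov type, implies the theorem of Morvai and
Weiss (2005a). Under their hypotheses the process in (a) satisfies both
(\ref{fooled}) and $P(g_n(X_1^n)=NO)\to1$. Moreover, the proof of (a) uses only
Markov chains that are factors of $\bT$ and have entropy $h(\bT)$. For a Bernoulli
shift these chains are mixing, so Bailey's theorem follows too.
\end{remark}

For the class of finitarily Markovian processes there is no exceptional system,
and the impossibility extends to a much weaker notion of classification.

\bigskip\noindent
{\bf Definition:} An array $g_{m,n}:\{0,1\}^n\to\{YES,NO\}$ is a \emph{two stage
classification} if each process in either class satisfies
$$
\lim_{m\to\infty}\limsup_{n\to\infty}P(g_{m,n}(X_1^n)\mbox{ is wrong})=0 .
$$
A \emph{three stage classification} $g_{j,m,n}$ is defined in the same way, with
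$\lim_j\limsup_m\limsup_n$. A classification in probability counts as one stage.

\begin{theorem}\label{thm2}
Let $\bT$ be any aperiodic system with $h(\bT)<\log2$.
\begin{itemize}
\item[(a)] If $P(g_n(Y_1^n)=YES)\to1$ for every finitarily Markovian
$Y\in\cC(\bT)$, then the conclusion of Theorem~\ref{thm1}(a) holds.
\item[(b)] There is no two stage classification of the finitarily Markovian
members of $\cC(\bT)$ against its other members.
\end{itemize}
\end{theorem}

Part (b) is sharp. This is an easy consequence of the fact that memory words can
be tested, which is due to Morvai and Weiss (2007, 2013).

\begin{theorem}\label{thm3}
There is a three stage classification of the finitarily Markovian processes
against all other stationary and ergodic binary processes.
\end{theorem}

\begin{corollary}
Exactly three stages are needed to classify the finitarily Markovian processes.
This is so among all stationary and ergodic binary processes, and also within
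$\cC(\bT)$ for each aperiodic system with $h(\bT)<\log 2$.
\end{corollary}

\begin{remark}\label{order}
Morvai and Weiss (2005b) constructed functions $\chi_n(X_1^n)$ that converge
almost surely to the order when $X$ is a Markov chain, and to infinity for every
other stationary and ergodic process. Answering $YES$ when $\chi_n\le m$
classifies the Markov chains in two stages. Thus the finitarily Markovian
processes are strictly harder to recognize than the Markov chains.
\end{remark}

\begin{remark}
Theorem~\ref{thm2} requires a large supply of finitarily Markovian generators. In
zero entropy their existence goes back to Kalikow, Katznelson and Weiss (1992).
We construct those that we need by applying the weak Pinsker theorem of Austin
(2018) infinitely many times. Kalikow (2012) had used the weak Pinsker property
to represent systems by uniform martingales on a countable alphabet. The link
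between tests and the Borel class of a hypothesis is familiar from Dembo and
Peres (1994).
\end{remark}

\section{Proofs}

Logarithms are natural. For a process $U$, let $h(U)$ be its entropy rate, let
$\cW_n(U)$ be the set of its words of length $n$ with positive probability, and
put $\htop(U)=\lim n^{-1}\log|\cW_n(U)|$. We use the following known results.
\begin{itemize}
\item[(F1)] Bernoulli shifts of equal entropy are isomorphic, and a mixing Markov
chain generates a Bernoulli shift. In particular, a Bernoulli shift whose entropy
is a finite or countable sum $\sum a_i$ is a product of Bernoulli shifts with
entropies $a_i$. See Friedman and Ornstein (1970) and Ornstein (1974).
\item[(F2)] For each $\eta>0$, every system is the product of a Bernoulli shift
and a system of entropy less than $\eta$ (Austin (2018)).
\item[(F3)] An aperiodic system of finite entropy is isomorphic to a uniquely
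ergodic subshift on a finite alphabet (Krieger (1972)). By the variational
principle it therefore has a generator $V$ with $\htop(V)=h(V)$.
\item[(F4)] For every $N$, an aperiodic system contains a set of positive measure
whose first return times all lie in $\{N,N+1\}$ (Alpern (1979)).
\end{itemize}

By a \emph{shift} $\Sigma$ we mean the set of two sided paths in a finite
directed graph with primitive adjacency matrix. The vertices are the symbols,
the finite paths are the \emph{legal} words, and $h(\Sigma)$ is the topological
entropy. A process \emph{runs in} $\Sigma$ if almost all its sample paths lie in
$\Sigma$.

Call $(\bT,\Sigma)$ \emph{admissible} if $\bT$ is aperiodic and
$h(\bT)<h(\Sigma)$. The processes on $\bT$ that run in $\Sigma$ form a complete
separable metric space $\Pi(\bT,\Sigma)$ under $\rho$. The probability of each
word is a continuous function on this space. The generators form a $G_\delta$
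subset $\cC(\bT,\Sigma)$. Indeed, it is an open condition that a given event be
within $1/k$ of an event determined by finitely many coordinates of the process,
and it suffices to consider countably many events.

The following shifts will play a special role. A \emph{label} is a pair
$\lambda=(\ell,k)$ with $\ell\in\{N,N+1\}$ and $1\le k\le K$. Its \emph{block} is
the word $(\lambda,0)(\lambda,1)\dots(\lambda,\ell-1)$. Let $S(N,K)$ consist of
all concatenations of blocks. It is a shift, since $N$ and $N+1$ are coprime, and
\begin{equation}\label{entS}
\frac{\log 2K}{N+1}\le h(S(N,K))\le\frac{\log 2K}{N}.
\end{equation}
For a process $Q$ running in $S(N,K)$, let $E_s$ be the event that a block starts
at time $s$. Note that $P(E_s)\le1/N$.

\bigskip\noindent
{\bf Definition:} Let $U$ be a process. A \emph{block code} into $\Sigma$ assigns
to each label $\lambda=(\ell,k)$ and each $u\in\cW_\ell(U)$ a codeword
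$\Phi(\lambda,u)$ of length $\ell$, subject to three conditions.
\begin{itemize}
\item[(C1)] $\Phi$ is one to one, and every concatenation of codewords is legal.
\item[(C2)] Some word $w$, the \emph{marker}, occurs in any concatenation of
codewords exactly at the beginnings of the codewords.
\item[(C3)] For some $d$ with $|w|\le d<N$, the first $d$ symbols of
$\Phi(\lambda,u)$ determine $\lambda$.
\end{itemize}
If $Q$ runs in $S(N,K)$, the process $\Phi(Q,U)$ is obtained by writing
$\Phi(\lambda,U_s^{s+\ell-1})$ in place of each block of $Q$, where
$\lambda=(\ell,k)$ is the label of the block and $s$ is its starting time.

\bigskip
The process $\Phi(Q,U)$ determines both $Q$ and $U$. Its symbol at time $t$
depends only on $Q_t$ and $U$, so
\begin{equation}\label{lip}
\rho(\Phi(Q,U),\Phi(Q',U))\le\rho(Q,Q').
\end{equation}

Define an \emph{$L$-memory word} of $X$ like a memory word, with $X_0^{L-1}$ in
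place of $X_0$. Let $\Delta_L(X)$ be the probability that $X_{<0}$ does not end
in an $L$-memory word. Thus $X$ is finitarily Markovian if and only if
$\Delta_1(X)=0$.

\begin{lemma}\label{memory}
Let $U$ be a first order Markov chain, let $Q$ run in $S(N,K)$ and be independent
of $U$, and let $Y=\Phi(Q,U)$ for a block code $\Phi$. For every $L\ge1$:
\begin{itemize}
\item[(a)] $\Delta_L(Y)\le(d+L)/N$.
\item[(b)] $\Delta_L(Y)\le(N+1)\Delta_{L+N}(Q)$.
\item[(c)] If $Q$ is a first order Markov chain, then $Y$ is Markov of order at
most $2N+1$.
\item[(d)] If $Y$ is finitarily Markovian, then so is $Q$.
\end{itemize}
\end{lemma}
{\bf Proof:}
The event $E_s$ is determined by $Q_{s-1}$. By (C2) and (C3) it is also the event
that $Y_{<s}$ ends in a codeword. On $E_s$ the pasts $Y_{<s}$ and
$(Q_{<s},U_{<s})$ determine each other, block by block. Let $\tau\in[-N,0]$ be the
start of the block containing time $0$. Then $Y_{-2N-1}^{-1}$ determines $\tau$,
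$Y_\tau^{-1}$, $Q_{\tau-1}$ and $U_{\tau-1}$.

On the event $\{\tau=s,\ Y_s^{-1}=y\}$, with $y$ empty if $s=0$, almost surely
\begin{equation}\label{ratio}
P(Y_0^{L-1}=a\mid Y_{<0})=
\frac{P(Y_s^{L-1}=ya\mid Q_{<s},U_{<s})}{P(Y_s^{-1}=y\mid Q_{<s},U_{<s})}.
\end{equation}
On $E_s$ the word $Y_s^{L-1}$ is a function of $Q_s^{L-1}$ and $U_s^\infty$. These
two are conditionally independent given $(Q_{<s},U_{<s})$, and the conditional
law of $U_s^\infty$ depends only on $U_{s-1}$. So the law in (\ref{ratio}) is
determined by $s$, $y$, $U_{s-1}$ and the conditional law of $Q_s^{L-1}$ given
$Q_{<s}$.

Suppose that $\tau=s$ and that $Q_{<s}$ ends in an $(L+N)$-memory word $z$. A long
enough suffix of $Y_{<0}$ determines $s$, $y$, $U_{s-1}$ and the fact that
$Q_{<s}$ ends in $z$. This suffix is an $L$-memory word. Summing over the $N+1$
values of $s$ gives (b). In the situation of (c) we may take $z=Q_{s-1}$, and the
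suffix $Y_{-2N-1}^{-1}$ is long enough.

For (a), suppose that $d\le-s\le N-L$. Then $y$ determines the label $\lambda$ of
the current block, and the times $s,\dots,L-1$ all lie in this block. The factor
$P(Q_s=(\lambda,0)\mid Q_{<s})$ cancels in (\ref{ratio}), and what is left depends
only on $y$, $a$ and $U_{s-1}$. Hence $Y_{-2N-1}^{-1}$ is an $L$-memory word. At
most $d+L$ values of $\tau$ have been excluded, each of probability at most
$1/N$.

For (d), note first that $\Delta_1(Y)=0$ implies $\Delta_d(Y)=0$. Indeed, for
almost every past, each of its finitely many continuations of length less than
$d$ and of positive conditional probability also ends in a memory word. Some
finite suffix of the past contains the parts of all these words that lie in the
past. By the chain rule it is a $d$-memory word.

On $E_0$ the symbol $Q_0$ is a function of $Y_0^{d-1}$, and
$$
P(Q_0\in\cdot\mid Q_{<0})=P(Q_0\in\cdot\mid Q_{<0},U_{<0})
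=P(Q_0\in\cdot\mid Y_{<0}).
$$
Extend a $d$-memory word of $Y$ back to the start of a block and decode it. We
see that almost every point of $E_0$ lies in an event
$\{Q_{-j}^{-1}=z,\ U_{-j}^{-1}=u\}$ of positive probability on which the left hand
side is almost surely constant. The left hand side is a function of $Q$ alone, so
by independence it is almost surely constant on $\{Q_{-j}^{-1}=z\}$. Outside
$E_0$, the symbol $Q_{-1}$ has only one possible successor and is a memory word.
This proves Lemma~\ref{memory}.

\bigskip
We next construct block codes whose output is close to a given process. The
method is that of Krieger's generator theorem. Storing the missing information
in a short overwritten segment follows Gutman and Hochman (2008), Theorem 2.7.
The marker is found by counting, as in Morvai and Weiss (2005a).

\begin{lemma}\label{coding}
Let $\Sigma$ be a shift of entropy $H$, let $0\le h<H$ and let $0<\epsilon<1$.
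There is an $\eta>0$ with the following property. Let $v$ be a legal word. Let
$X,U,V$ be processes on one system such that $X$ runs in $\Sigma$ and
$$
h(X)=h,\qquad \htop(U)\le h,\qquad \htop(V)<\eta .
$$
Assume that $\rho(X,\tilde X)<\eta$ for a process $\tilde X$ such that
$\tilde X_0$ is a function of finitely many coordinates of $(U,V)$. For large $N$
put $K=\lceil e^{2\eta N}\rceil$, and list $\cW_{N+1}(V)$, with repetitions, as
$\nu_1,\dots,\nu_K$.

Then for all sufficiently large $N$ there are a block code $\Phi$ into $\Sigma$
and an event $G$ with $P(G)>1-\epsilon$ such that:
\begin{itemize}
\item[(a)] $d\le\epsilon N$, and all codewords begin with $w'v$, where $w'$ is a
fixed word that begins with the marker.
\item[(b)] $\rho(X,\Phi(Q,U))\le3\epsilon$ for every process $Q$ on the system
that runs in $S(N,K)$ and satisfies
\begin{equation}\label{placed}
P(E_0\setminus G)\le\epsilon/N,\qquad
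V_0^N=\nu_k\ \mbox{ whenever }Q_0=((\ell,k),0).
\end{equation}
\end{itemize}
\end{lemma}
{\bf Proof:}
Let $A$ be the alphabet of $\Sigma$, and put
$$
\phi(t)=-t\log t-(1-t)\log(1-t)+t\log|A| .
$$
Let $\delta=\epsilon/2$, and choose $0<\eta<1/4$ so that
\begin{equation}\label{eta}
3\eta/H+2\eta<\delta,\qquad 4\eta+\phi(2\eta)<\delta(H-h).
\end{equation}
All asymptotic statements below refer to $N\to\infty$.

By primitivity there is an $r$ such that any two legal words can be joined by a
connecting word of length $r$. Fix one connector for each pair of end symbols,
and write $*$ for any connector. By the Perron--Frobenius theorem, the number of
legal words of length $n$ lies between $e^{Hn}$ and $Ce^{Hn}$ for a constant
$C\ge1$. Hence a given word of length $q$ occurs in at most $nC^2e^{H(n-q)}$ legal
words of length $n$.

\medskip\noindent\emph{The marker.}
Put $m=\lceil\sqrt N\rceil$ and $q=\lceil m/4\rceil$. A \emph{candidate} is a
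legal word of length $m$ with no proper self overlap. There are
$(1+o(1))e^{Hm}$ closed paths of length $m$, and at most $Cme^{Hm/2}$ of them are
powers of shorter paths. For each of the others, the lexicographically least
cyclic permutation has no proper self overlap. So there are at least
$e^{Hm}/(2m)$ candidates.

Given a candidate $w$, call a legal word \emph{clean} if it has no subword of
length $q$ in common with $w$. For $n\le N+1$, at most $m(N+1)C^2e^{H(n-q)}$ legal
words of length $n$ are not clean. Thus for large $N$,
\begin{equation}\label{clean}
\mbox{there are at least }\tfrac12e^{Hn}\mbox{ clean words of each length }
n\le N+1 .
\end{equation}
A given legal word of length $N$ fails to be clean for at most
$NmC^2e^{H(m-q)}$ candidates. This is a fraction at most
$2Nm^2C^2e^{-Hq}=o(1)$ of all candidates. By averaging, we can fix $w$ so that
$X_0^{N-1}$ is clean with probability $1-o(1)$.

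\medskip\noindent\emph{The form of the codewords.}
Put
$$
n_1=\lceil3\eta N/H\rceil,\quad n_3=\lceil\delta N\rceil,\quad
d=m+|v|+2r+n_1,\quad n_2=N-d-3r-n_3 .
$$
Then $n_2=(1-\delta-3\eta/H)N+o(N)$, and each of $n_1,n_2,n_3$ grows linearly in
$N$. A codeword of length $\ell$ will have the form
$$
w*v*\alpha*\beta*\gamma\,*
$$
where $\alpha,\beta,\gamma$ are clean words of lengths $n_1$, $n_2$ and
$n_3+\ell-N$, and the last connector leads to $w$. All concatenations of such
words are legal.

An unintended occurrence of $w$ cannot overlap an intended one. It would
therefore lie in one codeword and meet at most two of $\alpha,\beta,\gamma$. It
would then share at least $(m-5r-|v|)/2\ge q$ consecutive symbols with one of
them, which is impossible. So (C2) holds.

By (\ref{clean}) there are at least $\frac12e^{3\eta N}\ge2K$ choices of $\alpha$.
Give each label its own $\alpha$. Then (C3) and (a) hold, with $w'=w*$. It remains
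to define, for each label, a one to one map $u\mapsto(\beta,\gamma)$ on
$\cW_\ell(U)$. There are at least $e^{(H-3\eta)N-o(N)}$ pairs $(\beta,\gamma)$,
while $|\cW_\ell(U)|\le e^{hN+o(N)}$. Since $3\eta<H-h$, any one to one map on a
subset of $\cW_\ell(U)$ extends to a one to one map on all of it.

\medskip\noindent\emph{The choice of $\beta$ and $\gamma$.}
Let $I\subset[0,N-1]$ be the interval occupied by $\beta$. Its distance from both
ends tends to infinity, so for large $N$ the word $\tilde X_I$ is a function of
$(U_0^{N-1},V_0^N)$. For $u\in\cW_\ell(U)$ and $\nu\in\cW_{N+1}(V)$, evaluate this
function at the first $N$ symbols of $u$ and at $\nu$. Let $\pi(u,\nu)$ be a clean
word of length $n_2$ nearest to the result in Hamming distance.

Call $\beta$ \emph{crowded} if, for some $\ell$ and $\nu$, more than
$\frac12e^{Hn_3}$ words $u\in\cW_\ell(U)$ satisfy $\pi(u,\nu)=\beta$. For the label
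$(\ell,k)$, and each $u$ such that $\pi(u,\nu_k)$ is not crowded, set
$\beta=\pi(u,\nu_k)$. By (\ref{clean}) we can give distinct words $\gamma$ to the
words $u$ that share the same $\beta$. Extend this to a one to one map on
$\cW_\ell(U)$. The code is now defined and satisfies (C1).

\medskip\noindent\emph{The distance to $X$.}
There are at most $e^{(h+\eta-\delta H)N+o(N)}$ crowded words. Let $D$ be the set
of words in $A^{n_2}$ within Hamming distance $2\eta N$ of a crowded word. Then
$$
|D|\le e^{(h+\eta-\delta H+\phi(2\eta))N+o(N)},\qquad
hn_2\ge(h-\delta h-3\eta)N-o(N).
$$
By (\ref{eta}), $|D|\le e^{hn_2-cN}$ for some $c>0$ and all large $N$. The
Shannon--McMillan theorem gives $P(X_I\in D)\to0$.

Let $G$ be the event that $X_I$ is clean, is not in $D$, and differs from
$\tilde X_I$ in at most $\eta N$ places. By the above and the ergodic theorem,
$P(G)\to1$. On $G$ the word $\pi(U_0^{\ell-1},V_0^N)$ is within $2\eta N$ of $X_I$,
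so it is not crowded. If also $V_0^N=\nu_k$, the codeword
$\Phi((\ell,k),U_0^{\ell-1})$ therefore differs from $X_0^{\ell-1}$ in at most
$$
2\eta N+(\ell-n_2)\le\epsilon N
$$
places. Counting disagreements block by block, we obtain from (\ref{placed})
$$
\rho(X,\Phi(Q,U))\le\epsilon N\,P(E_0)+(N+1)P(E_0\setminus G)\le3\epsilon .
$$
This proves Lemma~\ref{coding}.

\bigskip
The first condition in (\ref{placed}) can always be arranged by translating the
block boundaries. Indeed, the sets $T^jE_0$, $0\le j<N$, are disjoint, so one of
them meets the complement of $G$ in probability at most $\epsilon/N$. We also
note that the choice of $K$ gives
\begin{equation}\label{room}
\frac{\log2K}{N+1}>\eta .
\end{equation}

\begin{lemma}\label{step}
Let $(\bT,\Sigma)$ be admissible, and let $X\in\Pi(\bT,\Sigma)$ have
$h(X)=h(\bT)$. Let $0<\epsilon<1$ and $L\ge1$, and let $v$ be a legal word. There
are an admissible pair $(\bT',\Sigma')$, an integer $N$ and a map
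$F:\Pi(\bT',\Sigma')\to\Pi(\bT,\Sigma)$ such that:
\begin{itemize}
\item[(a)] $F$ does not increase distances, and $F(Q)$ is a generator if and only
if $Q$ is. Some generator $Q^0$ satisfies $\rho(X,F(Q^0))<\epsilon$.
\item[(b)] For all $Q$ and all $j\ge1$,
$$
\Delta_L(F(Q))<\epsilon,\qquad \Delta_j(F(Q))\le(N+1)\Delta_{j+N}(Q).
$$
If $F(Q)$ is finitarily Markovian, then so is $Q$.
\item[(c)] In $F(Q)$ some word $w'$ has positive probability and is always
followed by $v$.
\end{itemize}
\end{lemma}
{\bf Proof:}
Put $h=h(\bT)$, and take $\eta$ from Lemma~\ref{coding} with $\epsilon/4$ in place
of $\epsilon$. If $h=0$, let $\bT'=\bT$ and let $U$ be constant.

If $h>0$, use (F2) to write $\bT=\bB\times\bT'$ with $\bB$ Bernoulli and
$h(\bT')<\min(\eta,h)$. By (F1) we may move a small factor of $\bB$ into $\bT'$,
and so assume that $h(\bT')>0$. Lemma~\ref{chains} in the Appendix gives a first
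order Markov generator $U$ of $\bB$ with $\htop(U)\le h$.

In both cases $\bT'$ is aperiodic and independent of $U$. By (F3) it has a
generator $V$ with $\htop(V)<\eta$. The pair $(U,V)$ generates $\bT$, so a process
$\tilde X$ as in Lemma~\ref{coding} exists. Apply that lemma with a large
$N>4L/\epsilon$, and put
$$
\Sigma'=S(N,K),\qquad F(Q)=\Phi(Q,U).
$$
The pair $(\bT',\Sigma')$ is admissible by (\ref{entS}) and (\ref{room}).

By (\ref{lip}), $F$ does not increase distances. The process $F(Q)$ generates the
same $\sigma$-algebra as $(Q,U)$, so it is a generator when $Q$ is. Conversely,
suppose that $(Q,U)$ generates $\bT$, and let $D$ be an event of $\bT'$. By
independence, $1_D=P(D\mid Q,U)=P(D\mid Q)$. Thus $Q$ generates $\bT'$.

To define $Q^0$, take a set in $\bT'$ as in (F4) for $E_0$, and translate it so that
the first condition in (\ref{placed}) holds. Give the block of length $\ell$
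starting at $s$ the label $(\ell,k)$, where $k$ is the least index with
$\nu_k=V_s^{s+N}$. Then $Q^0$ determines $V$, so it is a generator, and
$\rho(X,F(Q^0))\le3\epsilon/4$.

Part (b) follows from Lemma~\ref{memory}, and part (c) from
Lemma~\ref{coding}(a) and (C2). This proves Lemma~\ref{step}.

\begin{lemma}\label{generic}
Let $(\bT,\Sigma)$ be admissible. The processes that are not finitarily Markovian
are residual in $\cC(\bT,\Sigma)$. For the full binary shift, the same holds for
the processes that give positive probability to all words and have no memory
word.
\end{lemma}
{\bf Proof:}
Let $z$ be a legal word whose last symbol has two distinct successors $a$ and $b$.
Write $P(b\mid z)$ for the conditional probability that $b$ follows $z$. Consider
the generators for which some word $y$ satisfies
$$
P(yz)>0\quad\mbox{and}\quad P(b\mid yz)\ne P(b\mid z).
$$
They form an open set. To see that it is dense, apply Lemma~\ref{step} with
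$v=za*zb$. In the generator $F(Q^0)$ we have $P(w'z)>0$ and
$P(b\mid w'z)=0<P(b\mid z)$.

Intersect these sets over all such $z$. On the resulting residual set, every such
$z$ has positive probability and is not a memory word. Since $h(\Sigma)>0$, some
symbol has two successors, and no past ending in that symbol ends in a memory
word. In the full binary shift both symbols have two successors. This proves
Lemma~\ref{generic}.

\begin{lemma}\label{markov}
Let $\bT$ be aperiodic and of Markov type, with $h=h(\bT)<\log2$. Every
$X\in\cC(\bT)$ is a $\rho$-limit of binary processes on $\bT$ that are Markov
chains of entropy $h$.
\end{lemma}
{\bf Proof:}
Write $\bT=\bB\times\bR$, with $\bB$ Bernoulli and $\bR$ an odometer. The odometer
is generated by an increasing sequence of finite cyclic factors $\bR_j$. If $h=0$,
then $X$ is a limit of processes on these factors. Such processes are periodic,
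hence Markov chains of entropy zero.

Let $h>0$ and $0<\epsilon<1$. Take $\eta$ from Lemma~\ref{coding} for the full
binary shift. By (F1), $\bB=\prod_{i\ge1}\bB_i$, where $\bB_i$ is Bernoulli of
entropy $2^{-i}h$. Choose $j$ so large that $2^{-j}h<\eta$ and that $X$ is at
distance less than $\eta$ from a process on
$\bB_1\times\dots\times\bB_j\times\bR_j$.

By Lemma~\ref{chains}, $\bB_1\times\dots\times\bB_j$ has a first order Markov
generator $U'$ with $\htop(U')\le h$. Let $U$ consist of $U'$ together with the
position in the cycle $\bR_j$. Then $U$ is a first order Markov chain with
$\htop(U)\le h$, and Lemma~\ref{coding} applies with $V$ constant.

By (\ref{room}) and Lemma~\ref{chains}, the remaining factor $\prod_{i>j}\bB_i$
has a first order Markov generator $Q$ that runs in $S(N,K)$. It is independent of
$U$, and after a translation in time it satisfies (\ref{placed}). The process
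$\Phi(Q,U)$ is within $3\epsilon$ of $X$, and it is a Markov chain by
Lemma~\ref{memory}(c). It generates $\bB\times\bR_j$, so its entropy is $h$. This
proves Lemma~\ref{markov}.

\bigskip\noindent
{\bf Proof of Theorem~\ref{thm1}:}
(a) For each $k$ the set
\begin{equation}\label{open}
\{X\in\cC(\bT):\ P(g_n(X_1^n)=YES)>1-1/k\mbox{ for some }n\ge k\}
\end{equation}
is open. We show that it is dense. By Lemma~\ref{markov}, arbitrarily near any
generator there is a Markov chain $M$ on $\bT$ with $h(M)=h(\bT)$. By hypothesis,
$M$ satisfies the inequality in (\ref{open}) for some $n\ge k$. By
Lemma~\ref{step}(a) there are generators arbitrarily near $M$, and those near
enough satisfy the same inequality. Now intersect the sets (\ref{open}) with the
residual set of Lemma~\ref{generic}.

\medskip
(b) Let $\bar d(X,Y)$ be the infimum of $P(X_0\ne Y_0)$ over all stationary
couplings of $X$ and $Y$. By Lemma~\ref{RS} in the Appendix, every $X\in\cC(\bT)$
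satisfies
$$
r(X):=\tfrac13\inf\{\bar d(X,M):\ M\mbox{ a binary Markov chain}\}>0 .
$$
By separability there are generators $X^{(1)},X^{(2)},\dots$ such that the open
$\rho$-balls with these centres and with radii $r_j=r(X^{(j)})$ cover $\cC(\bT)$.

Let $p_j(z)$ be the probability of the word $z$ in $X^{(j)}$. Let $f(z,x_1^n)$ be
the number of occurrences of $z$ in $x_1^n$, divided by $n$. Put
$$
\theta_j(x_1^n)=\sum_z4^{-|z|}\,|f(z,x_1^n)-p_j(z)| .
$$
This tends to zero almost surely along $X^{(j)}$. Hence there are constants
$c_{j,n}$, tending to zero as $n\to\infty$, such that along $X^{(j)}$ we have
$\theta_j\le c_{j,n}$ eventually almost surely. To obtain them, choose
$n_1<n_2<\cdots$ so that $\theta_j$ exceeds $1/k$ at some time $n\ge n_k$ with
probability less than $2^{-k}$. Then put $c_{j,n}=1/k$ for $n_k\le n<n_{k+1}$, and
$c_{j,n}=1$ for $n<n_1$.

Let $J_n(x_1^n)$ be the least $j$ such that $x_1^n$ differs in at most $2r_jn$
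places from some word $y_1^n$ with $\theta_j(y_1^n)\le c_{j,n}$. Put $J_n=\infty$
if there is no such $j$. With the order estimator $\chi_n$ of
Remark~\ref{order}, define
$$
g_n=YES\quad\mbox{if and only if}\quad\chi_n<J_n .
$$

Let $X\in\cC(\bT)$, and choose $j$ with $\rho(X,X^{(j)})<r_j$. By the ergodic
theorem, eventually almost surely the first $n$ symbols of $X^{(j)}$ serve as
$y_1^n$, so that $J_n\le j$. Since $X$ is not a Markov chain, $\chi_n\to\infty$.
Thus the answer is eventually $NO$.

Let $M$ be a Markov chain. Fix a sample path $x$ in which every word has its
correct limiting frequency. Suppose that $J_n(x_1^n)=j<\infty$ for infinitely many
$n$, and take corresponding words $y_1^n$. Along a subsequence, the frequencies of
all words in the paired sequences $(x_1^n,y_1^n)$ converge. The limits define a
stationary coupling of $M$ and $X^{(j)}$ whose probability of disagreement is at
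most $2r_j$. This contradicts $\bar d(M,X^{(j)})\ge3r_j$. Hence $J_n\to\infty$
almost surely. As $\chi_n$ stays bounded, the answer is eventually $YES$. This
proves Theorem~\ref{thm1}.

\bigskip
For Theorem~\ref{thm2} we iterate Lemma~\ref{step}. Each application ensures that
more pasts end in a memory word, whatever is done later. At the same time it
leaves free a whole space of generators, in which a typical member is not
finitarily Markovian.

\begin{lemma}\label{iteration}
Let $\bT$ be aperiodic with $h(\bT)<\log2$. Let $\cH_1,\cH_2,\dots$ be $G_\delta$
subsets of $\cC(\bT)$, possibly empty, that consist of finitarily Markovian
processes. Then the finitarily Markovian generators outside $\bigcup_k\cH_k$ are
dense in $\cC(\bT)$.
\end{lemma}
{\bf Proof:}
Let $\bT_0=\bT$ and let $\Sigma_0$ be the full binary shift. We shall construct
admissible pairs $(\bT_k,\Sigma_k)$, and we write $\Pi_k$ and $\cC_k$ for their
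spaces of processes and of generators. Choose open sets
$\mathcal O_k\subset\Pi_0$ with $\cC_0=\bigcap_{k\ge1}\mathcal O_k$. In this proof
a \emph{ball} is a closed ball in some $\Pi_k$, of positive radius and centred at
a generator. Let $\cB_0\subset\Pi_0$ be any ball.

Suppose that we have maps $F_j:\Pi_j\to\Pi_{j-1}$ and integers $N_j$ for
$1\le j<k$, and a ball $\cB_{k-1}\subset\Pi_{k-1}$. Put
$$
L_k=1+N_1+\dots+N_{k-1}.
$$
Choose $\epsilon_k>0$ smaller than the radius of $\cB_{k-1}$ and such that
\begin{equation}\label{epsk}
\epsilon_k\prod_{j<k}(N_j+1)<1/k .
\end{equation}
Apply Lemma~\ref{step} to the centre of $\cB_{k-1}$, with $\epsilon_k$, $L_k$ and
any legal word $v$. We obtain $(\bT_k,\Sigma_k)$, $N_k$ and $F_k$. Put
$F^{(k)}=F_1\circ\dots\circ F_k$. By Lemma~\ref{step}(a), the set
$$
\mathcal V_k=\{Q\in\Pi_k:\ F_k(Q)\in{\rm int}\,\cB_{k-1},\
F^{(k)}(Q)\in\mathcal O_k\}
$$
is open and contains a generator.

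By Lemma~\ref{step}(a) and (b), the preimage of $\cH_k$ under $F^{(k)}$ is a
$G_\delta$ subset of $\cC_k$ that consists of finitarily Markovian processes. If it
were dense in a nonempty open subset of $\cC_k$, then by Baire's theorem it would
meet the residual set of Lemma~\ref{generic}. So it is nowhere dense in $\cC_k$.
We can therefore choose a ball $\cB_k\subset\mathcal V_k$, of radius less than
$1/k$, that misses it. Thus
\begin{equation}\label{nested}
F_k(\cB_k)\subset\cB_{k-1},\qquad
F^{(k)}(\cB_k)\subset\mathcal O_k\setminus\cH_k ,
\end{equation}
and the induction continues.

Fix $k\ge0$. The sets $F_{k+1}\circ\dots\circ F_j(\cB_j)$, $j>k$, are decreasing
subsets of $\cB_k$ with diameters at most $2/j$. By completeness their closures
meet in a single point $Y^{(k)}\in\cB_k$. By continuity,
$Y^{(k-1)}=F_k(Y^{(k)})$ for $k\ge1$. Hence $Y^{(0)}=F^{(k)}(Y^{(k)})$ for every
$k\ge1$. By (\ref{nested}), $Y^{(0)}$ is a generator in $\cB_0$ and belongs to no
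$\cH_k$.

Finally, Lemma~\ref{step}(b) holds for every argument of $F_k$, and so for
$Y^{(k)}$. Together with (\ref{epsk}) it gives
$$
\Delta_1(Y^{(0)})\le\Delta_{L_k}(Y^{(k-1)})\prod_{j<k}(N_j+1)
<\epsilon_k\prod_{j<k}(N_j+1)<1/k
$$
for every $k$. So $Y^{(0)}$ is finitarily Markovian. This proves
Lemma~\ref{iteration}.

\bigskip\noindent
{\bf Proof of Theorem~\ref{thm2}:}
(a) Taking every $\cH_k$ empty in Lemma~\ref{iteration}, we see that the
finitarily Markovian generators are dense. By hypothesis they lie in each of the
open sets (\ref{open}). Intersect these sets with the residual set of
Lemma~\ref{generic}.

(b) Suppose that $g_{m,n}$ is a two stage classification. Define the $G_\delta$
sets
$$
\cH_k=\bigcap_{m\ge k}\ \bigcap_{j\ge1}\ \bigcup_{n\ge j}
\Big\{X\in\cC(\bT):\ P(g_{m,n}(X_1^n)=YES)>\frac12-\frac1j\Big\}.
$$
A generator lies in $\cH_k$ if and only if
$\limsup_nP(g_{m,n}(X_1^n)=YES)\ge1/2$ for all $m\ge k$. Hence $\bigcup_k\cH_k$ is
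exactly the set of finitarily Markovian generators. This contradicts
Lemma~\ref{iteration}, and Theorem~\ref{thm2} is proved.

\bigskip\noindent
{\bf Proof of Theorem~\ref{thm3}:}
We use a simple version of the memory word tests of Morvai and Weiss (2007,
2013). For a word $y$, let $C_n(y)$ count its occurrences in $X_1^{n-1}$, and let
$C_n'(y)$ count those followed by a one. Accept a word $z$ at time $n$ if there is
a $p\in[0,1]$ such that
$$
|C_n'(yz)-p\,C_n(yz)|\le n^{2/3}\quad\mbox{for all words $y$ with }
0\le|y|\le\log_2n .
$$
If $z$ is a memory word, take $p=P(1\mid z)$. There are at most $2n$ words $y$,
and each difference is a sum of at most $n$ martingale differences bounded by one.
By Azuma's inequality, $z$ is rejected with probability at most
$4n\exp(-n^{1/3}/2)$. So it is accepted eventually almost surely. If $z$ has
positive probability and is not a memory word, then
$P(1\mid yz)\ne P(1\mid z)$ for some $y$ with $P(yz)>0$. By the ergodic theorem,
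$z$ is rejected eventually almost surely.

Let $u_{m,n}$ be the total frequency in $X_1^n$ of the accepted words of length
$m$. As $n\to\infty$, it tends almost surely to the total probability $u_m$ of the
memory words of length $m$. Moreover, $u_m$ increases to $1-\Delta_1(X)$. Let
$g_{j,m,n}=YES$ if and only if $u_{m,n}>1-1/j$.

If $\Delta_1(X)=0$, then for every $j$ and all sufficiently large $m$ the answer
is $YES$ eventually almost surely. If $\Delta_1(X)>1/j$, then for every $m$ the
answer is $NO$ eventually almost surely. This proves Theorem~\ref{thm3}.

\section{Appendix}

The two lemmas of this section are not new. Their proofs are included for the
reader's convenience.

\begin{lemma}\label{chains}
Let $\bB$ be a Bernoulli shift of finite entropy $a>0$. If $a<\log(2K)/(N+1)$,
then $\bB$ has a first order Markov generator that runs in $S(N,K)$. For every
$b>a$, it has a first order Markov generator $U$ with $\htop(U)\le b$.
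\end{lemma}
{\bf Proof:}
Choose the labels of successive blocks independently, with a strictly positive
law $p$. The stationary version of this process is a mixing first order Markov
chain in $S(N,K)$. Its entropy is the entropy of $p$ divided by the mean block
length, which is continuous in $p$. It is near zero when $p$ is near a point mass,
and at least $\log(2K)/(N+1)$ when $p$ is uniform. So it equals $a$ for some $p$,
and (F1) gives the first claim. For the second, take
$K=\lceil e^{(a+b)N/2}\rceil$ with $N$ large, and use (\ref{entS}). This proves
Lemma~\ref{chains}.

\bigskip
The limits in $\bar d$ of Markov chains were described by Rudolph and Schwarz
(1977). We derive the implication that we need from two earlier theorems.

\begin{lemma}\label{RS}
If a stationary and ergodic binary process $X$ is a $\bar d$-limit of Markov
chains, then it generates a system of Markov type.
\end{lemma}
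{\bf Proof:}
By Adler, Shields and Smorodinsky (1972), a Markov chain generates the product of
a Bernoulli shift and a finite cyclic rotation. By Shields and Thouvenot (1975),
the ergodic processes that generate the product of a Bernoulli shift and a system
of zero entropy form a $\bar d$-closed class. So $X$ generates
$\bB\times\mathbf Z$, with $\bB$ Bernoulli and $h(\mathbf Z)=0$.

Let $f\in L^2(\mathbf Z)$ be orthogonal to all eigenfunctions of $\mathbf Z$ whose
eigenvalues are roots of unity. We must show that $f=0$. Given $\epsilon>0$,
choose a function $\psi$ of finitely many coordinates with
$\|f-\psi(X)\|_2<\epsilon$. Then choose a Markov chain $M$ and a stationary
coupling with $X$ in which $\|\psi(X)-\psi(M)\|_2<\epsilon$.

Let $M$ generate $\bB'\times\bR'$, with $\bB'$ Bernoulli and $\bR'$ finite cyclic.
We can write $\psi(M)=\sum_ib_ie_i$, where $b_i\in L^2(\bB')$ and the $e_i$ are the
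characters of $\bR'$. In the coupling, $\mathbf Z$ and $\bR'$ together generate a
factor of zero entropy. This factor is independent of $\bB'$, because Bernoulli
shifts are disjoint from transformations of zero entropy (Furstenberg (1967)).
The spectral measure of $f$ has no atom at a root of unity, so $f$ is orthogonal
to each $e_i$. Therefore
$$
E\big(\bar f\,\psi(M)\big)=\sum_iE(b_i)\,E(\bar fe_i)=0 .
$$
It follows that $\|f\|_2\le\|f-\psi(M)\|_2<2\epsilon$. Hence $f=0$, and
$\mathbf Z$ is an odometer. This proves Lemma~\ref{RS}.

\end{document}
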